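# On the Policies That Can Be Evaluated in Every Absolutely AMS System

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which policies, with unrestricted memory, have convergent average rewards in every absolutely asymptotically mean stationary (AMS) system. These are the systems with finite action and observation sets in which every randomized finite-state controller induces an AMS process. The answer has two forms. First, suppose that the reward is an extra output bit which the policy does not read. Its average converges almost surely in all absolutely AMS systems if and only if one mixture of finite-state controllers dominates the policy in every system simultaneously. Second, suppose that the policy sees all outputs and that rewards are bounded measurable functions of the trajectory. The condition is then the same, except that one stationary measure, preceded by arbitrary finite prefixes, may be added to the mixture. In both cases we give an exact formula for the worst-case probability of divergence. We approach this probability with countable-state systems in which every finite-state controller is almost surely absorbed.

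## 1 Introduction

The simplest way to evaluate a policy is to run it and average the rewards. In a partially observable system with infinitely many states, this average may have no limit. Grinberg and Precup [1] addressed the problem through ergodic theory. They called a system *absolutely AMS* if every finite memory policy induces an AMS process in it, so that all bounded rewards have convergent averages.

They excluded other policies because one with exponentially long phases can make the averages oscillate. But many infinite memory policies are much tamer. A policy may have a slowly decaying exploration rate, tune a parameter from data, or draw its actions from a stationary process. This paper determines how far their guarantee extends.

One extension is easy. Draw a finite memory policy from a prior and follow it forever. The averages still converge, and they also converge under any policy whose trajectory law is absolutely continuous with respect to this mixture. Our first theorem shows that, for a reward bit that the policy does not read, there is no further extension. Moreover, the prior can be chosen before the system is known. Our second theorem treats policies that see everything. It identifies one additional possibility: a policy may follow a stationary process, provided that the system eventually responds according to a fixed deterministic rule. Both theorems come from exact minimax formulas for the probability of divergence.

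Earlier work gives conditions on the system. Finite-state channels [3] and finite-dimensional sources [4] are AMS, and channels without feedback that preserve the AMS property are characterized in [5, 6]. Ryabko and Hutter [7] give conditions under which one policy learns in a class of reactive environments. To our knowledge, the policies that are AMS in all absolutely AMS systems have not been characterized.

Some of our tools are classical. Separating a measure from a convex family by a test goes back to Kraft and Le Cam [8] and Rainwater [9]; see [10, 11] for recent general results on testing. Ryabko [12] studies domination of a class of processes by one mixture in passive prediction. Concatenating nearly optimal strategies along a value process is standard in gambling theory [13]. The difficulty here is that the system defeating a given prior depends on that prior, and the policy may react to whatever the system does. We must build one system that defeats all priors and, for the second theorem, all stationary measures as well.

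After the background, we prove the upper bounds and examine four kinds of policies. We then construct the systems that match the bounds, and prove the characterizations.

## 2 Background

Fix finite sets $\mathcal A$ and $\mathcal O$. Let $H_n=(\mathcal A\times\mathcal O)^n$, $H=\bigcup_n H_n$ and $\Omega=(\mathcal A\times\mathcal O)^{\mathbb N}$. We give $\Omega$ the product topology and the shift $T$. We write $\omega^n$ for the first $n$ pairs of $\omega$, and $\langle h\rangle$ for the cylinder of a history $h$.

A policy is a kernel $\pi(a\mid h)$, and a system is a kernel $\mu(o\mid h,a)$. Every system has a realization with the countable state space $H$. For $h=(a_1,o_1,\dots,a_n,o_n)$, put
$$\pi[h]=\prod_{i\le n}\pi(a_i\mid h^{i-1}),\qquad \mu[h]=\prod_{i\le n}\mu(o_i\mid h^{i-1},a_i).$$
The trajectory law is given by $P^{\mu,\pi}\langle h\rangle=\mu[h]\pi[h]$. We write $\mu[x\mid g]$ for the corresponding product along $x$ after the history $g$. A nonnegative function on $H$ is the weight $\mu[\cdot]$ of some system exactly when $\mu[\emptyset]=1$ and $\sum_o\mu[hao]=\mu[h]$ for all $h,a$. In particular, we can mix systems by mixing their weights.

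A *finite memory policy* is a randomized finite-state controller. It has an initial memory distribution, an action distribution for each memory state, and a random memory update that depends on the memory, action and observation. The controllers with $k$ states form a compact set $\Theta_k$, on which $\theta\mapsto\theta[h]$ is continuous. Smaller controllers are represented in $\Theta_k$ by adding unused states. A *prior* is a finite Borel measure $\rho$ on the disjoint union of the $\Theta_k$. Put
$$\rho[h]=\int\theta[h]\,d\rho,\qquad P^{\mu,\rho}=\int P^{\mu,\theta}\,d\rho .$$

A probability $P$ on $\Omega$ is AMS if $\frac1n\sum_{i<n}P(T^{-i}F)$ converges for every Borel set $F$. The limit, called the stationary mean, agrees with $P$ on invariant sets, meaning Borel sets $I$ with $T^{-1}I=I$.

**Definition 1** ([1]). *A system $\mu$ is absolutely AMS if $P^{\mu,\theta}$ is AMS for every finite memory policy $\theta$.*

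A *system with a reward bit* has observation set $\mathcal O\times\{0,1\}$. A policy on $(\mathcal A,\mathcal O)$ runs in it by ignoring the bit. When we call such a system absolutely AMS, we include the finite memory policies that read the bit.

Stationary measures are finite, and may be zero. For a stationary $Q$, let
$$\widehat Q=\sum_{m\ge0}2^{-m-1}\,U_m\otimes Q,$$
where $U_m\otimes Q$ puts a uniformly random element of $H_m$ in front of a trajectory drawn from $Q$. Then $\widehat Q(I)=Q(I)$ for invariant $I$. Also,
$$\text{every }\widehat Q\text{-null Borel set lies in an invariant }Q\text{-null set.}\tag{1}$$
Indeed, for such a set $N$, take $\{\omega: hT^n\omega\in N\text{ for some }h\in H,\ n\ge0\}$.

A *reward* is a bounded measurable function $R$ on $\Omega$, with running averages $\frac1n\sum_{i<n}R(T^i\omega)$. Let $\Delta(P)$ be the supremum, over rewards, of the probability that these averages diverge. The following is a convenient form of the theory of Gray and Kieffer [2].

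**Proposition 1.** *For every probability $P$ there are an invariant set $J$ and a stationary measure $Q_P$ with the following properties.*

1. *$J$ is null for every stationary measure, and $P(J)=\Delta(P)$.*
2. *$P(I\setminus J)=Q_P(I)$ for every invariant $I$.*

*Moreover, $P$ is AMS if and only if $\Delta(P)=0$.*

*Proof.* Consider the invariant sets on which the averages of some $\{0,1\}$-valued reward diverge everywhere. They are closed under countable unions: make the sets disjoint and use the corresponding reward on each. Choose such a set $J$ of maximal probability.

The averages of every indicator converge almost surely off $J$. By bounded convergence, $\frac1n\sum_{i<n}P(T^{-i}F\setminus J)$ converges for every $F$. By the Vitali–Hahn–Saks theorem, the limit is a measure $Q_P$. It is stationary and satisfies item 2.

By Birkhoff's theorem, the divergence set of any reward is null for all stationary measures. That set is invariant, so by item 2 its $P$-probability is at most $P(J)$. This proves item 1. If $P(J)=0$, then $P$ is AMS. If $P$ is AMS, then $P(J)$ equals the stationary mean of $J$, which is zero. ∎

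Write $s(P\mid M)=\max\{P(N):M(N)=0\}$ for the mass of the part of $P$ singular to $M$.

**Definition 2.** *For a policy $\pi$, let*
$$v(\pi)=\inf_\rho\,\sup_\mu\,s\big(P^{\mu,\pi}\mid P^{\mu,\rho}\big),\qquad u(\pi)=\inf_{\rho,Q}\,\sup_\mu\,s\big(P^{\mu,\pi}\mid P^{\mu,\rho}+\widehat Q\big).$$
*Here $\mu$ ranges over all systems on $(\mathcal A,\mathcal O)$, $\rho$ over priors, and $Q$ over stationary measures.*

Clearly $u\le v$. Both infima are attained, since we can add up a minimizing sequence with small positive coefficients.

The likelihood ratio of $P^{\mu,\rho}$ to $P^{\mu,\pi}$ at time $n$ is $\rho[\omega^n]/\pi[\omega^n]$, which does not involve $\mu$. Define
$$D_\rho=\{\omega:\ \pi[\omega^n]>0\text{ for all }n,\ \ \rho[\omega^n]/\pi[\omega^n]\to0\}.$$
By the martingale form of the Lebesgue decomposition [14], $P^{\mu,\rho}(D_\rho)=0$, and $P^{\mu,\pi}$ is absolutely continuous with respect to $P^{\mu,\rho}$ off $D_\rho$. Together with (1), this gives
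$$s\big(P^{\mu,\pi}\mid P^{\mu,\rho}+\widehat Q\big)=\sup\{P^{\mu,\pi}(D_\rho\cap I): I\text{ invariant},\ Q(I)=0\}.\tag{2}$$
For $Q=0$ the right side is $P^{\mu,\pi}(D_\rho)$. Note also that $D_{\rho+\rho'}=D_\rho\cap D_{\rho'}$.

## 3 Infinite memory policies in absolutely AMS systems

We begin with the easy direction.

**Proposition 2.** *If $\nu$ is an absolutely AMS system on $(\mathcal A,\mathcal O)$, then $\Delta(P^{\nu,\pi})\le u(\pi)$. If $\nu$ is an absolutely AMS system with a reward bit, then $\Delta(P^{\nu,\pi})\le v(\pi)$.*

*Proof.* Take $J$ from Proposition 1 for $P^{\nu,\pi}$. It is invariant and null for every stationary measure. Hence it is null for every $\widehat Q$ and every $P^{\nu,\theta}$, and so for every $P^{\nu,\rho}$. This proves the first claim.

With a reward bit, let $\rho$ be a prior on policies that ignore the bit. The likelihood ratio is still $\rho[\omega^n]/\pi[\omega^n]$, so $P^{\nu,\pi}(J)\le P^{\nu,\pi}(D_\rho)$. The last probability equals $P^{\mu,\pi}(D_\rho)$, where the weights of $\mu$ are those of $\nu$ summed over the bits. ∎

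Section 5 shows that both bounds are exact. In the examples below, $\mathcal A=\{a,b\}$ and $\mathcal O=\{0,1\}$. We use two simple facts.

- If an event is null under $P^{\mu,\theta}$ for every finite memory $\theta$, then its probability under $P^{\mu,\pi}$ is at most $v(\pi)$.
- Under i.i.d. observations, possibly constant, a finite memory policy drives a finite Markov chain. Its trajectory is AMS. It is almost surely generic for one of finitely many laws, each a function of a finite stationary chain. Here *generic* means that every word has the limiting frequency prescribed by the law.

### 3.1 An urn

After $t$ steps containing $m$ choices of $a$, choose $a$ with probability $(m+1)/(t+2)$. This is Pólya's urn. It is the uniform mixture of the policies that choose $a$ independently with a fixed probability, so $v=0$.

The limiting frequency of $a$ is uniformly distributed. Thus the policy does not have finite memory, and no countably supported prior dominates it.

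### 3.2 Decaying schedules

Choose actions independently, with probability $p_t$ of $a$ at time $t$, where $p_t\to p$. We claim that $v=0$ if
$$\sum_t\Big[(\sqrt{p_t}-\sqrt p)^2+(\sqrt{1-p_t}-\sqrt{1-p})^2\Big]<\infty,\tag{3}$$
and that $v=1$ otherwise.

Let $\Lambda$ be the law of the actions and $B_p$ the i.i.d. law with parameter $p$. We apply the notation of Section 2 to action sequences. If (3) holds, then $\Lambda\ll\widehat B_p$, and otherwise $\Lambda\perp\widehat B_p$. This is Kakutani's dichotomy for product measures [15] when $0<p<1$, and the Borel–Cantelli lemmas when $p\in\{0,1\}$.

Since $\widehat B_p$ is a mixture of finite memory policies, (3) gives $v=0$. If (3) fails, then by (1) $\Lambda$ is carried by an invariant $B_p$-null set $I$ of $B_p$-generic sequences. A stationary measure restricted to these generic sequences is a multiple of $B_p$. So $I$ is null for every AMS law, and $v=1$.

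For $p_t=(1+t^{-\alpha})/2$ with $\alpha>0$, we get $v=0$ exactly when $\alpha>1/2$. For an exploration rate $p_t\to0$, we get $v=0$ exactly when $\sum_t p_t<\infty$.

### 3.3 Stationary policies and triggers

Draw the actions from a stationary ergodic law $\Lambda$, ignoring the observations. If $\Lambda$ is a function of a finite stationary chain, the policy has finite memory. Otherwise, under i.i.d. observations, the $\Lambda$-generic action sequences are null for every finite memory policy, and $v=1$.

The second case includes linear predictive state representations (PSRs), although these are absolutely AMS when used as systems [1]. Following examples of Fox and Rubin [16] and Jaeger [17], let the gaps between successive $b$'s be independent, with probabilities $f(n)$ proportional to $2^{-n}\sin^2n$. Since $f$ satisfies a linear recurrence, the stationary process has finite rank.

If this process were a function of a finite chain, we would have $f(n)=\alpha M^{n-1}\beta$ with nonnegative entries. After deleting indices that contribute nothing, boundedness of $2^nf(n)$ makes the powers of $2M$ bounded. By Perron–Frobenius theory, $2^nf(n)$ would then be asymptotically periodic, which $\sin^2n$ is not.

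Now add a trigger: follow this $\Lambda$ while all observations are $0$, and play $a$ forever after the first $1$. Constant observations show that $v=1$ still. However, $u=0$. To see this, let $\rho$ charge every policy that plays a fixed word followed by $aaa\cdots$. Then $D_\rho$ contains only trajectories with all observations $0$. On these trajectories, every $P^{\mu,\pi}$ is bounded by the stationary measure $\Lambda\otimes\delta_{000\cdots}$.

### 3.4 A parameter set by the observations

At time $t$, choose $a$ with probability $\frac14+\frac12\sum_{j<t}2^{-j}O_j$. Against any fixed observation sequence, this is a schedule satisfying (3). It is therefore dominated by a memoryless policy that depends on that sequence.

Nevertheless $v=1$. Under fair coin observations, the frequency of $a$ is almost surely $\frac14+\frac12\sum_j2^{-j}O_j$. Under a finite memory policy this event is null, because the frequency takes finitely many values and the sum has no atoms. So it does not suffice to check a policy against fixed observation sequences.

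## 4 Separating a policy from all finite memory policies

Fix $\pi$. We treat two cases together. In *case V*, let $\mathcal Q=\{0\}$. In *case U*, let $\mathcal Q$ be the set of all stationary measures.

For $\pi[g]>0$, let $P_g^\mu$ be the law of a trajectory that starts with $g$ and continues according to $\mu$ and $\pi$. Write $E_g^\mu$ for its expectation. Define
$$w(g)=\inf_{\rho,\ Q\in\mathcal Q}\ \sup\{P_g^\mu(D_\rho\cap I):\ \mu\text{ a system},\ I\text{ invariant},\ Q(I)=0\}.$$
Put $w(g)=0$ if $\pi[g]=0$, and let $w_n=w(\omega^n)$. By (2), $w(\emptyset)$ is $v(\pi)$ in case V and $u(\pi)$ in case U.

There are countably many histories. Adding up minimizing sequences therefore gives one pair $(\rho_0,Q_0)$ that attains the infimum at every $g$. In case U, we also arrange that $Q_0$ charges every periodic trajectory. Call a Borel set *exceptional* if it lies in $D_{\rho_0}\cap I$ for some invariant $Q_0$-null set $I$. Countable unions of exceptional sets are exceptional.

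**Proposition 3.** *Let $\pi[g]>0$.*

*(a) Given $\rho$, $Q\in\mathcal Q$ and $\epsilon>0$, there are a system $\mu$ and an invariant $(Q_0+Q)$-null set $I$ with $P_g^\mu(D_{\rho_0}\cap D_\rho\cap I)>w(g)-\epsilon$.*

*(b) If $B$ is exceptional, $n\ge|g|$, and $\phi\ge0$ is a function of $\omega^n$, then $E_g^\mu[w_n\phi]\ge E_g^\mu[1_B\phi]$ for every $\mu$.*

*(c) Under every $P_g^\mu$, the process $(w_n)_{n\ge|g|}$ is a supermartingale.*

*Proof.* For (a), use the pair $(\rho_0+\rho,Q_0+Q)$ in the definition of $w$. For (b), condition on $\omega^n=h$ and use $P_h^\mu(B)\le w(h)$.

For (c), start at any $h$ with $\pi[h]>0$ and follow $\mu$ for one step. From each resulting history $h'$, switch to a system under which some exceptional set has probability greater than $w(h')-\epsilon$. The union of these sets is exceptional. Hence $w(h)\ge E_h^\mu[w_{|h|+1}]-\epsilon$, and $\epsilon$ is arbitrary. ∎

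### 4.1 Tests against controllers of a given size

A *test at $(g,n)$* is a function $\phi:H_n\to[0,1]$ that vanishes on histories not extending $g$. We need tests that finite memory policies fail and that $\pi$ passes without losing the value $w$. Preserving $w$ is what will allow us to continue indefinitely.

**Proposition 4.** *Let $\pi[g]>0$, $k\ge1$ and $\epsilon>0$. There is a system $\mu$ such that, for every sufficiently large $n$, some test $\phi$ at $(g,n)$ satisfies*
$$E_g^\mu[w_n\phi]>w(g)-\epsilon,\qquad \max_{\theta\in\Theta_k}\ \sum_{x\in H_{n-|g|}}\mu[x\mid g]\,\theta[x]\,\phi(gx)<\epsilon .$$

*Proof.* *One prior.* Let $\lambda$ be a probability on $\Theta_k$. Map each $\theta\in\Theta_k$ to the finite memory policy that plays the actions of $g$ and then starts $\theta$. The image $\rho$ of $\lambda$ satisfies $\rho[gx]=\int\theta[x]\,d\lambda$.

By Proposition 3(a), there are a system $\mu_\lambda$ and an exceptional set $B_\lambda\subseteq D_\rho$ with $P_g^{\mu_\lambda}(B_\lambda)>w(g)-\epsilon$. Let $\phi_\lambda$ be the indicator of the histories $h$ of length $n_\lambda$ that extend $g$ and satisfy $\pi[h]>0$ and $\rho[h]\le\frac\epsilon2\pi[h]$. Since $B_\lambda\subseteq D_\rho$, we can choose $n_\lambda$ so large that
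$$E_g^{\mu_\lambda}[1_{B_\lambda}\phi_\lambda]>w(g)-\epsilon.\tag{4}$$
The continuous function $f_\lambda(\theta)=\sum_x\mu_\lambda[x\mid g]\theta[x]\phi_\lambda(gx)$ satisfies
$$\int f_\lambda\,d\lambda\le\frac\epsilon2\sum_x\mu_\lambda[x\mid g]\,\pi[gx]=\frac\epsilon2\,\pi[g]<\epsilon.\tag{5}$$

*All priors.* The convex hull of the functions $f_\lambda$ meets the open convex set $\{f\in C(\Theta_k):\max f<\epsilon\}$. Otherwise the Hahn–Banach theorem would separate the two sets by a nonzero measure. That measure must be nonnegative. Normalizing it gives a probability $\lambda$ with $\int f_\lambda\,d\lambda\ge\epsilon$, contrary to (5).

So some finite convex combination satisfies $\max\sum_ic_if_i<\epsilon$. Let $\mu_i,\phi_i,n_i$ be the corresponding systems, tests and times. Define $\mu$ after $g$ by $\mu[x\mid g]=\sum_ic_i\mu_i[x\mid g]$. For $n\ge\max_i n_i$, regard each $\phi_i$ as a function on $H_n$, and set
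$$\phi(gx)=\frac{\sum_ic_i\,\mu_i[x\mid g]\,\phi_i(gx)}{\mu[x\mid g]},$$
with $0/0=0$. Then
$$\sum_x\mu[x\mid g]\theta[x]\phi(gx)=\sum_ic_if_i(\theta)<\epsilon,\qquad E_g^\mu[w_n\phi]=\sum_ic_iE_g^{\mu_i}[w_n\phi_i].$$
The last sum exceeds $w(g)-\epsilon$ by (4) and Proposition 3(b). ∎

### 4.2 Tests against stationary measures

Mixing systems does not suffice against stationary measures, because a mixture of stationary laws is stationary. Instead, we make the eventual behavior of the trajectory depend on a long initial segment. A stationary measure cannot give much weight to such a dependence.

**Proposition 5.** *In case U, let $\pi[g]>0$ and $\epsilon>0$. There is a system $\mu$ such that, for every sufficiently large $n$, some test $\phi$ at $(g,n)$ satisfies*
$$E_g^\mu[w_n\phi]>w(g)-\epsilon,\qquad \int\phi\,d\widehat Q<\epsilon\quad\text{for every stationary probability }Q.$$

*Proof.* The stationary probabilities form a weakly compact set $\mathcal S$, on which $Q\mapsto\widehat Q\langle h\rangle$ is continuous. Put $\kappa(h)=\max_{Q\in\mathcal S}\widehat Q\langle h\rangle$. The restriction of $Q$ to an invariant set $I$ is stationary, so
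$$\widehat Q(\langle h\rangle\cap I)\le\kappa(h)\,Q(I).\tag{6}$$

An atom of a stationary measure has a finite forward orbit. Thus, if $\omega$ is not eventually periodic, then $\widehat Q(\{\omega\})=0$ for every $Q$. Dini's theorem then gives $\kappa(\omega^n)\to0$. By the choice of $Q_0$, no exceptional set contains an eventually periodic trajectory.

*Spreading step.* Choose $\mu_0$ and an exceptional set whose $P_g^{\mu_0}$-probability exceeds $w(g)-\epsilon/2$. Let $h_1,\dots,h_r$ be the extensions of $g$ of length $N$ with $\pi[h_i]>0$ and $\kappa(h_i)\le\epsilon/2$. By the preceding paragraph and Proposition 3(b), for large $N$,
$$\sum_iP_g^{\mu_0}\langle h_i\rangle\,w(h_i)>w(g)-\epsilon/2.\tag{7}$$

*Separation step.* Treat $i=1,\dots,r$ in order. By Proposition 3(a), choose a system $\mu_i$ and an invariant set $I_i$, null for $Q_0+\dots+Q_{i-1}$, such that $P_i=P_{h_i}^{\mu_i}$ satisfies
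$$P_i(D_{\rho_0}\cap I_i)>w(h_i)-\epsilon/2.$$
Then let $J_i$ and $Q_i$ be the set and the stationary measure that Proposition 1 gives for $P_i$.

The invariant sets $I_i'=I_i\setminus\bigcup_{l>i}I_l$ are disjoint. For $l>i$, we have $P_i(I_l\setminus J_i)=Q_i(I_l)=0$. Therefore
$$B_i=\langle h_i\rangle\cap D_{\rho_0}\cap I_i\cap(I_i'\cup J_i)$$
still has $P_i(B_i)>w(h_i)-\epsilon/2$.

Let $\mu$ follow $\mu_0$ until time $N$, and $\mu_i$ after $h_i$. The set $B=\bigcup_iB_i$ is exceptional, and $P_g^\mu(B)>w(g)-\epsilon$ by (7). Each $J_i$ is null for every $\widehat Q$. So for $Q\in\mathcal S$, (6) gives
$$\widehat Q(B)\le\sum_i\kappa(h_i)\,Q(I_i')\le\epsilon/2.$$

*Finite horizon step.* Choose a compact $C\subseteq B$ with $P_g^\mu(C)>w(g)-\epsilon$. Let $\phi_n$ indicate the length-$n$ prefixes of points of $C$. Proposition 3(b) gives $E_g^\mu[w_n\phi_n]\ge P_g^\mu(C)$.

The continuous functions $Q\mapsto\int\phi_n\,d\widehat Q$ decrease to $\widehat Q(C)\le\epsilon/2$. By compactness, they are less than $\epsilon$ throughout $\mathcal S$ for all large $n$. ∎

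### 4.3 Passing infinitely many tests

**Proposition 6.** *Let $0<\epsilon\le1$. There are a system $\mu$, times $0=n_0<n_1<\cdots$ with $n_j\ge jn_{j-1}$, and functions $\phi_j:H_{n_j}\to[0,1]$ with the following properties. Put $K=\{\omega:\phi_j(\omega^{n_j})\ge\frac12\text{ for all }j\}$.*

*(i) $P^{\mu,\pi}(K)\ge w(\emptyset)-\epsilon$.*

*(ii) For odd $j$, every $g\in H_{n_{j-1}}$ and every $\theta\in\Theta_j$,*
$$\sum_x\mu[x\mid g]\,\theta[x]\,1\{\phi_j(gx)\ge\tfrac12\}\le2^{-j}.$$

*(iii) In case U, $\widehat Q(K)=0$ for every stationary $Q$.*

*Proof.* Let $\epsilon_j=2^{-j}\epsilon/3$. At stage $j$, consider each $g\in H_{n_{j-1}}$ with $\pi[g]>0$. Apply Proposition 5 if $j$ is even and we are in case U. Otherwise apply Proposition 4 with $k=j$. Use the tolerance $\epsilon_j/|H_{n_{j-1}}|$.

There are finitely many such $g$, so one sufficiently large $n_j$ serves them all. During stage $j$, let $\mu$ follow the system chosen for $g$, and let $\phi_j$ be the sum of the tests. After histories with $\pi[g]=0$, the system is arbitrary and $\phi_j=0$.

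Markov's inequality gives (ii). In case U it also gives $\widehat Q(K)\le2\epsilon_j$ for even $j$ and stationary probabilities $Q$, which proves (iii).

For (i), take expectations under $P^{\mu,\pi}$. By construction and Proposition 3(c),
$$E[w_{n_j}\phi_j]\ge E[w_{n_{j-1}}]-\epsilon_j,\qquad E[w_{n_j}]\le E[w_{n_{j-1}}].$$
Consequently $E[w_{n_j}(1-\phi_j)]\le\epsilon_j$. The bounded supermartingale $w_n$ has a limit $w_\infty$, and
$$E[w_\infty]\ge w(\emptyset)-\sum_j\epsilon_j,\qquad E[w_\infty(1-\phi_j)]\le\epsilon_j.$$
Since $0\le w_\infty\le1$ and $1_{K^c}\le2\sum_j(1-\phi_j)$, we conclude that
$$P^{\mu,\pi}(K)\ge E[w_\infty1_K]\ge w(\emptyset)-3\sum_j\epsilon_j=w(\emptyset)-\epsilon.\qquad∎$$

## 5 The limits of average reward evaluation

The lower bounds will hold within a very simple subclass of the absolutely AMS systems.

**Definition 3.** *A system is absorbing if there is a stopping time $\tau$ of the history after which it emits one fixed observation forever, and $\tau<\infty$ almost surely under every finite memory policy started after any history that the system can produce. With a reward bit, the fixed observation has bit $0$.*

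Absorbing systems are absolutely AMS. Indeed, given the history up to $\tau$, the rest of the trajectory under a finite memory policy is a function of a finite Markov chain. Hence all rewards have almost surely convergent averages.

**Theorem 7.** *Let $\pi$ be any policy on $(\mathcal A,\mathcal O)$. Then*
$$\sup_\nu P^{\nu,\pi}\{\text{the running average of the reward bit diverges}\}=v(\pi),$$
*where $\nu$ ranges over the absolutely AMS systems with a reward bit. The supremum is unchanged if $\nu$ is required to be absorbing, and if divergence is required to have lower limit $0$ and upper limit $1$.*

*In particular, the average converges almost surely in all these systems if and only if there is one prior $\rho$ such that*
$$P^{\mu,\pi}\ll P^{\mu,\rho}\quad\text{for every system }\mu\text{ on }(\mathcal A,\mathcal O).$$

*Proof.* Proposition 2 gives the upper bound. For the lower bound, apply Proposition 6 in case V. Let $\tau$ be the first time $n_j$ at which $\phi_j<\frac12$. Up to time $\tau$, let $\nu$ follow $\mu$ and emit the bit $j\bmod2$ throughout stage $j$, that is, at times $n_{j-1}<t\le n_j$. After $\tau$, let it emit a fixed observation with bit $0$.

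Consider a $k$-state policy, possibly reading the bit, started after any history. Take an odd $j\ge k$ such that stage $j$ begins after that history. Condition on a history of length $n_{j-1}$ with $\tau>n_{j-1}$. The bit is constant during stage $j$, so the policy acts there as an element of $\Theta_j$. Its initial distribution is the conditional law of its memory. By (ii), it passes test $j$ with probability at most $2^{-j}$. Thus $\tau<\infty$ almost surely, and $\nu$ is absorbing.

The systems $\nu$ and $\mu$ generate the $\mathcal O$-observations in the same way up to $\tau$. Hence
$$P^{\nu,\pi}(\tau=\infty)=P^{\mu,\pi}(K)\ge v(\pi)-\epsilon.$$
On $\{\tau=\infty\}$, the average of the bits at time $n_j$ is within $1/j$ of $j\bmod2$. Its lower limit is therefore $0$ and its upper limit is $1$. The last assertion follows because the infimum defining $v$ is attained. ∎

In the systems just constructed, finite memory policies are as easy to evaluate as possible. Each has average reward $0$ from every reachable state. The rule "stop once $t\ge\tau/\epsilon$" is an error-free convergence test, in the sense of [1, Definition 2], for all of them at once. These additional guarantees therefore do not enlarge the class of policies whose averages must converge.

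We now return to systems without an extra bit, where $\pi$ sees every output.

**Theorem 8.** *For every policy $\pi$,*
$$\sup_\nu\Delta(P^{\nu,\pi})=u(\pi),$$
*where $\nu$ ranges over the absolutely AMS systems on $(\mathcal A,\mathcal O)$. The supremum is unchanged if $\nu$ is required to be absorbing.*

*In particular, $\pi$ induces an AMS process in every absolutely AMS system on $(\mathcal A,\mathcal O)$ if and only if there are one prior $\rho$ and one stationary measure $Q$ such that*
$$P^{\mu,\pi}\ll P^{\mu,\rho}+\widehat Q\quad\text{for every system }\mu.\tag{8}$$

*Proof.* Proposition 2 again gives the upper bound. Apply Proposition 6 in case U, and construct $\nu$ as above but without the bit. The same argument shows that $\nu$ is absorbing, and that $P=P^{\nu,\pi}$ satisfies $P(K)\ge u(\pi)-\epsilon$.

Take $J$ and $Q_P$ from Proposition 1. By (iii) and (1), $K$ lies in an invariant $Q_P$-null set. Hence $P(K\setminus J)=0$, and $\Delta(P)=P(J)\ge u(\pi)-\epsilon$. The last assertion follows from Proposition 1 and attainment of the infimum defining $u$. ∎

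The trigger policy of Section 3.3 shows that $\widehat Q$ cannot be removed from (8). The next result shows that this example is typical: the stationary term matters only when the observations eventually follow a fixed rule.

**Proposition 9.** *Suppose that (8) holds. There is a function $r:H\times\mathcal A\to\mathcal O$ such that, in every system $\mu$ and $P^{\mu,\pi}$-almost surely on $D_\rho$,*
$$O_t=r(\omega^{t-1},A_t)\quad\text{for all but finitely many }t.$$
*Consequently, if $\sup_{h,a,o}\mu(o\mid h,a)<1$, then $P^{\mu,\pi}\ll P^{\mu,\rho}$.*

*Proof.* By (8), the restriction of $P^{\mu,\pi}$ to $D_\rho$ is absolutely continuous with respect to $\widehat Q$. We may assume that $Q$ is a probability, since the case $Q=0$ is immediate. Then $\widehat Q$ charges every cylinder. Let $q(o\mid h,a)$ be its conditional probabilities, and let $r(h,a)$ maximize $q(\cdot\mid h,a)$.

First let $\mu$ be deterministic, with response function $d$. Consider the event that $O_t=d(\omega^{t-1},A_t)$ for all $t$. On this event, Lévy's conditional Borel–Cantelli lemma [14] gives
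$$\sum_t\big(1-q(d(\omega^{t-1},A_t)\mid\omega^{t-1},A_t)\big)<\infty\qquad\widehat Q\text{-almost surely}.$$
Eventually these conditional probabilities exceed $\frac12$, so $d$ and $r$ agree. This proves the claim for deterministic systems.

Every system is a mixture of deterministic ones, obtained by drawing its response to each $(h,a)$ in advance. So the claim holds for all systems. Finally, if $\sup\mu(o\mid h,a)<1$, then $r$ almost surely errs infinitely often, and $D_\rho$ must be null. ∎

Under fair coin observations, the linear PSR policy of Section 3.3, without the trigger, is not dominated by any prior. It therefore has $u>0$, and fails to be AMS in some absolutely AMS system on its own alphabets.

The existence of a single prior also restricts policy improvement. Let $\mathcal A=\{a,b\}$ and $\mathcal O=\{0,1\}$, and let $\mu_q$ emit i.i.d. observations with mean $q$.

**Proposition 10.** *Suppose that $\pi$ induces an AMS process in every absolutely AMS system on these alphabets. Suppose also that, for each $q$ in a set $S\subseteq(0,1)$, the probabilities $\pi(a\mid\omega^t)$ converge $P^{\mu_q,\pi}$-almost surely to a constant $p(q)$. Then $p(S)$ is at most countable.*

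*Proof.* By Theorem 8 and Proposition 9, one prior satisfies $P^{\mu_q,\pi}\ll P^{\mu_q,\rho}$ for all $q\in(0,1)$. Fix $q\in S$ and put $p=p(q)$. By the strong law for bounded martingale differences, the trajectory under $\pi$ is generic for the i.i.d. law with independent actions and observations of parameters $p$ and $q$.

Hence, for a set of controllers of positive $\rho$-measure, some closed class of memory states generates this law from its stationary distribution. Started from that distribution, such a controller satisfies
$$\theta[(a,0)^n]=p^n\quad\text{for all }n\ge0.$$
Let $F_p$ be the set of controllers that satisfy these identities for some initial distribution. It is closed in each $\Theta_k$, and $\rho(F_p)>0$.

For a fixed $k$-state controller, the sequences on the left span a space of dimension at most $k$ as the initial distribution varies. The sequences $(p^n)_{n\ge0}$ for distinct $p$ are linearly independent. So each element of $\Theta_k$ belongs to at most $k$ sets $F_p$. Since $\rho$ is finite, only countably many $F_p$ have positive measure. ∎

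Thus a learner that converges in each $\mu_q$ to an action probability depending continuously and nontrivially on $q$ is not covered by the absolute AMS assumption, whatever its step sizes.

## 6 Conclusions and future work

We have found the exact range of the guarantee given by the absolute AMS assumption. For a reward bit that the policy does not read, it covers precisely the policies dominated by one mixture of finite memory policies. For policies that see all outputs, one stationary term may be added. The worst-case probabilities of divergence are $v(\pi)$ and $u(\pi)$, and absorbing systems approach both.

Our systems depend on the policy, and their construction is not effective. It also gives no bound on the time needed to absorb a finite memory policy. It would be interesting to know which further policies can be evaluated when this time must have a finite mean or an exponential tail, and what remains of the characterization when the system must be computable.

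## References

[1] Grinberg, Y., Precup, D. (2012), *On average reward policy evaluation in infinite-state partially observable systems*. Proceedings of AISTATS.

[2] Gray, R. M., Kieffer, J. C. (1980), *Asymptotically mean stationary measures*. Annals of Probability 8, pp. 962–973.

[3] Kieffer, J. C., Rahe, M. (1981), *Markov channels are asymptotically mean stationary*. SIAM J. Math. Anal. 12, pp. 293–305.

[4] Faigle, U., Schönhuth, A. (2007), *Asymptotic mean stationarity of sources with finite evolution dimension*. IEEE Trans. Inf. Theory 53, pp. 2342–2348.

[5] Fontana, R. J., Gray, R. M., Kieffer, J. C. (1981), *Asymptotically mean stationary channels*. IEEE Trans. Inf. Theory 27, pp. 308–316.

[6] Simon, F. (2013), *One-sided asymptotically mean stationary channels*. Advances in Applied Mathematics 50, pp. 675–701.

[7] Ryabko, D., Hutter, M. (2008), *On the possibility of learning in reactive environments with arbitrary dependence*. Theoretical Computer Science 405, pp. 274–284.

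[8] Kraft, C. (1955), *Some conditions for consistency and uniform consistency of statistical procedures*. University of California Publications in Statistics 2.

[9] Rainwater, J. (1969), *A note on the preceding paper*. Duke Mathematical Journal 36, pp. 799–800.

[10] Larsson, M., Ruf, J., Ramdas, A. (2026), *A complete characterization of testable hypotheses*. arXiv:2601.05217.

[11] Ram, A., Ramdas, A. (2026), *Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$*. arXiv:2604.03218.

[12] Ryabko, D. (2010), *On finding predictors for arbitrary families of processes*. Journal of Machine Learning Research 11, pp. 581–602.

[13] Dubins, L. E., Savage, L. J. (1965), *How to Gamble If You Must*. McGraw-Hill.

[14] Durrett, R. (2019), *Probability: Theory and Examples*, 5th edition, Section 4.3. Cambridge University Press.

[15] Kakutani, S. (1948), *On equivalence of infinite product measures*. Annals of Mathematics 49, pp. 214–224.

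[16] Fox, M., Rubin, H. (1968), *Functions of processes with Markovian states*. Annals of Mathematical Statistics 39, pp. 938–946.

[17] Jaeger, H. (2000), *Observable operator models for discrete stochastic time series*. Neural Computation 12, pp. 1371–1398.
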